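# On the strong uniqueness of sparse representations on almost all supports

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gribonval and Nielsen proved that when $\ell^1$ minimization recovers *every* $m$-sparse expansion from a dictionary, so does the minimization of any admissible sparsity measure. We prove a version of their theorem for *most* supports. If $\ell^1$ recovery is robust on all but a proportion $\varepsilon$ of the supports of size $m$, then all admissible measures recover all coefficient vectors on all but a proportion $2\varepsilon$ of the supports of size $m$ divided by a logarithmic power. For every sufficiently incoherent tight frame of polynomial size in dimension $N$, the sparsest representation is therefore typically unique and independent of the measure up to sparsity $N/\mathrm{polylog}\,N$. For the same frames, uniqueness on all supports can fail at sparsity $\sqrt N$.

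## 1 Introduction

Estimators based on sparse decompositions require a choice of sparse prior, and one would like the estimate not to depend on that choice. Gribonval and Nielsen [8, 9] proved this independence under a worst-case hypothesis. In this paper we show that it persists, for nearly all supports, far beyond the range where their hypothesis holds.

A **dictionary** is an $N\times K$ matrix $D=[g_1,\dots,g_K]$ over $\mathbb F=\mathbb R$ or $\mathbb C$ whose columns are unit vectors spanning $\mathbb F^N$. Its **coherence** is $M(D)=\max_{i\ne l}|g_i^*g_l|$, and $\|D\|$ is its spectral norm. We assume $K\ge8$ and put
$$L=\log K\ge2,\qquad d=\dim_{\mathbb R}\mathbb F\in\{1,2\}.$$
The vector $x_I$ equals $x$ on $I$ and zero elsewhere. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

An **admissible sparsity measure** is $\|x\|_f=\sum_i f(|x_i|)$, where $f:[0,\infty)\to[0,\infty)$ is nonzero and non-decreasing, $f(0)=0$, and $f(t)/t$ is non-increasing. We write $f\in\mathcal M$. The concave members of $\mathcal M$ include the $\ell^p$ measures for $0\le p\le1$. An index set $I$ is **$f$-identifiable** if every $x$ supported in $I$ is the unique solution of
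$$\text{minimize }\|x'\|_f\quad\text{subject to}\quad Dx'=Dx.$$

By [8, Theorem 1], if all sets of size $m$ are $\ell^1$-identifiable, then they are all $f$-identifiable for every $f\in\mathcal M$. A single bad support destroys this hypothesis. In the Dirac/Fourier dictionary with $N$ a square, the Dirac comb provides one of size $\sqrt N$ [6]. This raises two questions:

1/ does the success of $\ell^1$ on most supports carry over to the other measures?

2/ up to which size are most supports in an incoherent dictionary identifiable for all measures at once?

Our hypothesis is a local form of the robust null space property [7, Chapter 4]. We call $I$ **$(\lambda,\kappa)$-robust** if
$$\|x_J\|_1\le\lambda\|x\|_1+\kappa\sqrt{|J|}\,\|Dx\|_2\qquad\text{for all }J\subset I,\ x\in\mathbb F^K.\tag{1}$$

**Theorem 1.** *Let $D$ be a dictionary, $0<\lambda\le1/100$, $\kappa\ge1$ and $1\le m\le K$. Assume that all but a proportion at most $\varepsilon$ of the sets of size $m$ are $(\lambda,\kappa)$-robust. Let*
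$$1\le s\le\lambda^C\,\frac m\Gamma,\qquad\text{where}\quad\Gamma=\min\Big\{(\kappa^2L)^d,\ \frac Km\Big\}.\tag{2}$$
*Then all but a proportion at most $2\varepsilon$ of the sets of size $s$ are $f$-identifiable simultaneously for all concave $f\in\mathcal M$. If $\lambda\le1/(160L^2)$, they are $f$-identifiable simultaneously for all $f\in\mathcal M$.*

The second question is settled, up to logarithms, by the following consequence.

**Theorem 2.** *Let $I$ be a uniformly random set of size $s$.*

1. *If $M(D)\le c/L$ and $s\le cK/(\|D\|^2L^{d+1})$, then with probability at least $1-K^{-3}$ the set $I$ is $f$-identifiable for all concave $f\in\mathcal M$.*
2. *If $M(D)\le c/L^3$ and $s\le cK/(\|D\|^2L^C)$, then with probability at least $1-K^{-3}$ it is $f$-identifiable for all $f\in\mathcal M$.*

For a tight frame $K/\|D\|^2=N$, and no set larger than $N$ is identifiable. Consider the Dirac/Fourier dictionary, or the union of $N+1$ mutually unbiased bases discussed in [8]. The coherence bound of [8] guarantees sparsity of order $\sqrt N$. Theorem 2 shows that on almost all supports of size $cN/\log^3N$, whatever the coefficients, $\ell^1$ minimization finds the unique global minimizer of every $\ell^p$ measure, $0\le p\le1$.

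The theory of [8, 9] has been extended to noisy data [11], to matrices [20] and to symmetric concave non-separable penalties [15], and the dependence on $p$ has been studied in [4]. These results concern all supports of a given size, or all matrices of a given rank.

The closest work on random supports is due to Candès and Romberg [3], Tropp [16, 18] and Candès and Plan [2]. At sparsity of order $N/\log K$ it gives $\ell^1$ recovery for random signs, and $\ell^0$ uniqueness for almost all coefficients. The latter rests on a dimension count, which covers neither exceptional coefficients nor other measures. Recent work on random supports for subsampled unitary matrices [5] also concerns $\ell^1$. For Gaussian matrices, Wang, Xu and Tang [19] showed that $\ell^p$ can do worse than $\ell^1$ on a fixed support. To our knowledge, Theorem 1 is the first transfer from $\ell^1$ to non-convex measures that tolerates exceptional supports in an arbitrary dictionary, and Theorem 2 is new even for a single $p\in[0,1)$.

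Section 2 reduces identifiability for all measures to one inequality on the kernel of $D$. Section 3 proves this inequality for most supports and then derives the explicit conditions of Theorem 2. Section 4 discusses consequences and limitations.

## 2 A sufficient condition for simultaneous uniqueness

As in [8], let
$$\Theta_f(I)=\sup_{z\in\operatorname{Ker}D,\ z\neq0}\frac{\|z_I\|_f}{\|z\|_f},$$
with value zero if the kernel is trivial. The following is the usual stable form of [8, Lemma 1].

**Lemma 1.** *Let $f\in\mathcal M$ and $\Theta_f(I)\le\frac12-\gamma$ with $\gamma>0$. If $Dx'=Dx$ and $\|x'\|_f\le\|x\|_f$, then $\|x'-x\|_f\le\|x_{I^c}\|_f/\gamma$. In particular, $I$ is $f$-identifiable.*

*Proof.* Since $f$ is non-decreasing and subadditive, $z=x'-x$ satisfies
$$\|x\|_f\ge\|x'\|_f\ge\|x_I\|_f-\|z_I\|_f+\|z_{I^c}\|_f-\|x_{I^c}\|_f.$$
Hence $2\gamma\|z\|_f\le2\|x_{I^c}\|_f$. ∎

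**Lemma 2.** *Let $0<\lambda\le1/100$. Suppose that for all $z\in\operatorname{Ker}D$ and $\tau>0$,*
$$\sum_{i\in I}\min(|z_i|,\tau)\le\Big(1-\frac1L\Big)\tau\,\#\{i\notin I:|z_i|\ge\tau\}+40\lambda\sum_{i\notin I,\ |z_i|<\tau}|z_i|.\tag{3}$$
*Then $\Theta_f(I)\le\frac12-\frac1{8L}$ for every concave $f\in\mathcal M$. If $\lambda\le1/(160L^2)$, this holds for every $f\in\mathcal M$.*

*Proof.* Fix a nonzero kernel vector $z$, with distinct nonzero moduli $\tau_1>\dots>\tau_r$. It suffices to show that
$$\|z_I\|_f\le\Big(1-\frac1L\Big)\|z_{I^c}\|_f+\frac{\|z\|_f}{4L},\tag{4}$$
since this gives $\|z_I\|_f/\|z\|_f\le(1-\frac3{4L})/(2-\frac1L)\le\frac12-\frac1{8L}$.

Suppose that $f$ is concave. Its piecewise linear interpolant at $0,\tau_r,\dots,\tau_1$ is a nonnegative combination of the functions $\min(\cdot,\tau_l)$. As $40\lambda\le1-1/L$, the same combination of the inequalities (3) gives (4), even without the last term.

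For general $f$, put $\phi_l=f(\tau_l)>0$ and $\phi_{r+1}=0$. Multiply (3) at $\tau_l$ by $(\phi_l-\phi_{l+1})/\tau_l$ and sum over $l$. The left side is at least $\|z_I\|_f$, and the first term on the right becomes $(1-1/L)\|z_{I^c}\|_f$. For $\tau_l>|z_i|>0$, admissibility gives $|z_i|/\tau_l\le f(|z_i|)/\phi_l$. Also $1-\phi_{l+1}/\phi_l\le\log(\phi_l/\phi_{l+1})$ for $l<r$. The last term therefore contributes at most
$$40\lambda\sum_{z_i\ne0}f(|z_i|)\log\frac{\phi_1}{f(|z_i|)}\le40\lambda L\|z\|_f.$$
Here we used $\phi_1\le\|z\|_f$ and the fact that a distribution on $K$ points has entropy at most $L$. This proves (4). ∎

Robustness of an individual support does not imply (3), however small $\lambda$ is.

*Example 1.* Let $g_1,\dots,g_N$ be orthonormal and $I=\{1,\dots,s\}$, with $3\le s<N$. For small $\alpha>0$, add the atom
$$g_{N+1}=\sqrt{1-s\alpha^2}\,g_N+\alpha\sum_{i\in I}g_i.$$
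For $i\in I$ we have $x_i=g_i^*Dx-\alpha x_{N+1}$, so $I$ is $(s\alpha,1)$-robust. Yet $\sum_{i\in I}g_i$ is a combination of $g_N$ and $g_{N+1}$, so $I$ is not $\ell^0$-identifiable.

The obstruction comes from a few very large coefficients outside $I$, which are expensive for $\ell^1$ and cheap for $\ell^0$. We shall show that they cannot affect many supports.

## 3 Uniqueness on most supports

By Lemmas 1 and 2, Theorem 1 follows from the next result.

**Theorem 3.** *Under the assumptions of Theorem 1, with $s$ as in (2), all but a proportion at most $2\varepsilon$ of the sets $I$ of size $s$ satisfy (3) for all $z\in\operatorname{Ker}D$ and all $\tau>0$.*

The proof is a union bound, but a union over all possible positions of the large coefficients would be too expensive. We show that these positions are essentially captured by a much smaller family. To count that family, we hide the positions outside $I$ in a random sparse vector and recover them with the help of a short message. Counting sets by hiding them in a random set is an idea from the encoding arguments of [1, 13]. The pigeonhole step of Lemma 3 is modelled on partial colouring [14].

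We may assume $\varepsilon\le1/2$. "Robust" will mean $(\lambda,\kappa)$-robust. Subsets of robust sets are robust, so any random set $W$ with a permutation-invariant law satisfies
$$\mathbb P(|W|\le m\text{ and }W\text{ is not robust})\le\varepsilon.\tag{5}$$

We use the real inner product $\langle u,v\rangle=\operatorname{Re}u^*v$. Let $Y_B$ be the $\mathbb F$-span of $\{g_i:i\in B\}$, viewed as a real space of dimension at most $d|B|$, and let $P_B$ be the orthogonal projection onto it. Put $\|y\|_D=\min\{\|x\|_1:Dx=y\}$. We use the standard volume bound: in a real normed space of dimension $\nu$, any subset of a ball of radius $r$ contains an $r'$-net of size at most $(1+2r/r')^\nu$. Let $\Omega=\{\pm1\}$ in the real case and $\Omega=\{\pm1,\pm\mathrm i\}$ in the complex case.

The right side of (1) is the support function of the compact convex set $\{v+D^*\eta:\|v\|_\infty\le\lambda,\ \|\eta\|_2\le\kappa\sqrt{|J|}\}$. Thus, if $\sigma$ is supported on a robust set $J$ and $\|\sigma\|_\infty\le1$, there is $\eta=\eta(\sigma)$ with
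$$\|\sigma-D^*\eta\|_\infty\le\lambda,\qquad\|\eta\|_2\le\kappa\sqrt{|J|}.\tag{6}$$

### 3.1 Counting the large coefficients

Let $\xi,\xi'\in\mathbb F^K$ have mutually independent entries, each uniform on $\Omega$ with probability $m/(16K)$ and zero otherwise. Put $\omega=\xi-\xi'$.

**Lemma 3.** *Let $T\subset A$, $1\le|A|=n\le m/2$, and let $\sigma_T$ have entries in $\Omega$ on $T$ and zero elsewhere. With probability at least $\lambda^{Cn}(m/K)^{|T|}$, we have $\|\omega\|_0\le m$ and*
$$|\langle\omega-\sigma_T,x\rangle|\le3\lambda\|x\|_1\qquad\text{whenever }Dx\in Y_A.\tag{7}$$

*Proof.* Let $\zeta=\xi_{T^c}$ and $\zeta'=\xi'_{T^c}$. Call such a vector *regular* if its support is robust and has size at most $m/4$. Markov's inequality and (5), applied to the support of $\xi$, show that $\zeta$ is regular with probability at least $1/4$.

For regular $\zeta$, the functional $\langle\eta(\zeta),\cdot\rangle$ on $(Y_A,\|\cdot\|_D)$ has norm at most $2$, by (6). Partition the dual ball of radius $2$ into at most $(9/\lambda)^{2n}$ cells of diameter at most $\lambda$. By Cauchy–Schwarz, with probability at least $\frac1{16}(\lambda/9)^{2n}$ both $\zeta$ and $\zeta'$ are regular and their functionals lie in the same cell. In that case (6) gives $|\langle\zeta-\zeta',x\rangle|\le3\lambda\|x\|_1$ whenever $Dx\in Y_A$.

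Independently, $\xi_T=\sigma_T$ and $\xi'_T=0$ with probability at least $(m/(128K))^{|T|}$. When both events occur, $\omega-\sigma_T=\zeta-\zeta'$ and $\|\omega\|_0\le m/2+n\le m$. ∎

**Lemma 4.** *Let $1\le k\le n\le m/2$. There is a family $\mathcal B_{n,k}$ of nonempty sets of size at most $n$, with*
$$|\mathcal B_{n,k}|\le\varepsilon\,\lambda^{-Cn}(\Gamma K/m)^{\max(k,n/2)},\tag{8}$$
*which has the following property. Let $z\in\operatorname{Ker}D$, and let $A$, of size $n$, be the disjoint union of a robust set $J$ and an arbitrary set $T$ of size $k$. Then some $B\in\mathcal B_{n,k}\cup\{\emptyset\}$ satisfies*
$$B\subset A,\qquad\|z_{A\setminus B}\|_1\le16\lambda\|z_{B^c}\|_1.\tag{9}$$

*Proof.* We first treat the case $\Gamma=(\kappa^2L)^d$.

*Messages.* Put $\rho=\lambda/(3\sqrt L)$. A message consists of a string of $\lfloor n/\lambda\rfloor$ bits with at most $n$ ones, together with integers $a_1,\dots,a_{dn}$ such that $\sum_r|a_r|\le dn(1+\kappa/\rho)$. The number of messages is at most
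$$(e/\lambda)^n\big(2e(2+\kappa/\rho)\big)^{dn}\le\lambda^{-Cn}\Gamma^{n/2}.\tag{10}$$

*A decoding procedure.* The procedure receives $\omega$ and a message. Its state consists of a set $B$, an orthonormal basis $e_1,\dots,e_\nu$ of $Y_B$, and the vector $\tilde\eta=\rho\sum_{r\le\nu}a_re_r$. It starts from $B=\emptyset$ and repeats the following round. All choices follow fixed rules that depend only on $\omega$ and the current state.

1. Choose $x$ with $\|x\|_1=1$, $x_B=0$, $Dx\in Y_B$ and $\langle\omega+D^*\tilde\eta,x\rangle\ge6\lambda$. If there is none, stop and output $B$.
2. Run through the support of $x$ in order of non-increasing modulus, reading one new bit per index. Stop reading as soon as the proportion of ones in this round is at least $\lambda$. Add to $B$ the indices that received a one. If the bits or the indices run out first, abort without output.
3. Extend the basis to the new space $Y_B$, and update $\tilde\eta$.

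Every completed round enlarges $B$, so the procedure terminates.

*The family.* If $\|\omega\|_0\le m$, let $\mathcal O(\omega)$ be the collection of nonempty outputs over all messages. Otherwise let $\mathcal O(\omega)$ be empty. If the support of $\omega$ is robust, then $\langle\omega,x\rangle\le2\lambda\|x\|_1$ on $\operatorname{Ker}D$, so the procedure immediately outputs $\emptyset$. Hence (5) and (10) give
$$\mathbb E|\mathcal O(\omega)|\le\varepsilon\lambda^{-Cn}\Gamma^{n/2}.$$
Let $\pi$ be the probability bound of Lemma 3 for $|T|=k$, and define
$$\mathcal B_{n,k}=\{B:\mathbb P(B\in\mathcal O(\omega))\ge2^{-n}\pi\}.$$
Its size is at most $2^n\pi^{-1}\mathbb E|\mathcal O(\omega)|\le\varepsilon\lambda^{-Cn}\Gamma^{n/2}(K/m)^k$, which proves (8).

*Construction of a successful message.* Fix $z,J,T$. Choose $\sigma$, supported on $A$, with $\sigma_i\in\Omega$ and $\operatorname{Re}(\bar\sigma_iz_i)\ge|z_i|/\sqrt2$ for $i\in A$. Let $\eta=\eta(\sigma_J)$ be given by (6). Fix any $\omega$ in the event of Lemma 3. We claim that some message produces an output satisfying (9).

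We write the message while the procedure runs. The bit for index $i$ is one exactly when $i\in A$, so that $B\subset A$ throughout. When a basis vector $e_r$ is created, let $a_r$ be an unbiased random rounding of $\langle\eta,e_r\rangle/\rho$ to an adjacent integer. By Bessel's inequality and (6), we always have $\sum_r|a_r|\le dn(1+\kappa/\rho)$.

For a fixed unit vector $g$, the partial sums of
$$\big(\rho a_r-\langle\eta,e_r\rangle\big)\langle e_r,g\rangle$$
form a martingale, because $e_r$ is determined before $a_r$ is drawn. Conditionally on the past, the $r$-th increment lies in an interval of length $\rho|\langle e_r,g\rangle|$. Along every run, the squares of these lengths sum to at most $\rho^2$. By Hoeffding's lemma and the maximal inequality for the exponential supermartingale, some partial sum exceeds $\lambda/2$ with probability at most
$$\exp(-\lambda^2/(2\rho^2))=K^{-9/2}.$$
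Apply this to the at most $4K$ vectors $\gamma g_i$, with $\gamma\in\Omega$. It follows that there is a choice of roundings for which, at the start of every round,
$$\|D^*(\tilde\eta-P_B\eta)\|_\infty\le\lambda.\tag{11}$$
Fix this choice. If $Dx\in Y_B$, then $Dx\in Y_A$ and $\langle P_B\eta,Dx\rangle=\langle\eta,Dx\rangle$. Combining (6), (7) and (11), we obtain
$$|\langle\omega+D^*\tilde\eta-\sigma,x\rangle|\le5\lambda\|x\|_1\qquad\text{whenever }Dx\in Y_B.\tag{12}$$

Any vector chosen in step 1 therefore satisfies $\|x_A\|_1\ge\langle\sigma,x\rangle\ge\lambda\|x\|_1$. The vector $|x|$ is a nonnegative combination of the indicators of the initial segments of its ordered support. So at least one nonempty initial segment has a proportion at least $\lambda$ of its elements in $A$, and step 2 succeeds. Each one that is read adds a new element of $A$ to $B$. Thus at most $n$ ones, and at most $n/\lambda$ bits, are read in total. Padding with zeros gives a valid message that reproduces this run.

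Let $B$ be the output. The vector $x=z_{B^c}$ satisfies $x_B=0$ and $Dx=-Dz_B\in Y_B$. The stopping rule and (12) give
$$\|z_{A\setminus B}\|_1/\sqrt2\le\langle\sigma,x\rangle\le11\lambda\|z_{B^c}\|_1.$$
This proves the claim, since $11\sqrt2<16$.

*Conclusion.* If $\emptyset$ satisfies (9), we are done. Otherwise, with probability at least $\pi$, the collection $\mathcal O(\omega)$ contains a set satisfying (9). There are at most $2^n$ such sets, so one of them belongs to $\mathcal B_{n,k}$.

If $\Gamma=K/m$, run the same argument with $(J,T)$ replaced by $(\emptyset,A)$. Then $\eta=0$, so we need only the at most $(e/\lambda)^n$ messages whose integers all vanish. The resulting family has size at most $\varepsilon\lambda^{-Cn}(K/m)^n=\varepsilon\lambda^{-Cn}(\Gamma K/m)^{n/2}$. ∎

### 3.2 Proof of Theorem 3

The coefficients outside $B$ are handled by a net. Put $h(t)=\min(t,1)$.

**Lemma 5.** *Let $|B|\le n$ and let $Q\ge1$ be an integer. There is a family $\mathcal W(B,Q)$ of at most $1+Q(5/\lambda)^{2n}$ vectors $w\in[0,1]^K$, each with $w_B=0$ and $\|w\|_1\le Q$, with the following property. If $I$ is robust, $x_B=0$, $Dx\in Y_B$ and $\|x\|_1\le Q$, then some $w\in\mathcal W(B,Q)$ satisfies*
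$$\|w_I\|_1\ge\|x_I\|_h-5\lambda\|x\|_1.\tag{13}$$

*Proof.* For $r=1,\dots,Q$, choose a $(\lambda r/2)$-net of
$$\{x':x'_B=0,\ Dx'\in Y_B,\ \|x'\|_1\le r\}$$
for the seminorm $\|Dx'\|_D$, with at most $(5/\lambda)^{2n}$ points. The family consists of $0$ and of the vectors $(h(|x'_i|))_i$, where $x'$ ranges over these nets.

If the right side of (13) is nonpositive, take $w=0$. If it is positive and $\|x\|_1<1$, replacing $x$ by $x/\|x\|_1$ only increases it. We may thus assume $\|x\|_1\ge1$, so that $r=\lceil\|x\|_1\rceil\le2\|x\|_1$.

There are a point $x'$ of the $r$-th net and a vector $v$ with $\|v\|_1\le\lambda\|x\|_1$ and $x-x'-v\in\operatorname{Ker}D$. Robustness yields
$$\|(x-x')_I\|_1\le\|v\|_1+\lambda\|x-x'-v\|_1\le5\lambda\|x\|_1.$$
Since $h$ is $1$-Lipschitz, (13) follows. ∎

*Proof of Theorem 3.* Let $I$ be uniform among the sets of size $s$. By (2) we may assume $s\le\lambda m$. By (5), $I$ fails to be robust with probability at most $\varepsilon$. It remains to bound by $\varepsilon$ the probability that $I$ is robust and violates (3).

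*A violation forces a large overlap.* Suppose that $I$ is robust and that $z$ violates (3). After scaling, $\tau=1$. Put
$$T=\{i\notin I:|z_i|\ge1\},\qquad k=|T|,\qquad t=\|z_{(I\cup T)^c}\|_1,\qquad u=\|z_I\|_h.$$
The violation reads
$$u>(1-1/L)k+40\lambda t.\tag{14}$$
If $k=0$, robustness gives $u\le\|z_I\|_1\le2\lambda t$, contradicting (14). Hence $1\le k<2u$, and $j=\lceil u\rceil$ satisfies $j\le\min(s,2u)$. Put
$$J=\{i\in I:|z_i|\ge1/2\},\qquad t'=\|z_{I\setminus J}\|_1,\qquad A=J\cup T,\qquad n=|A|.$$
Then $|J|/2+t'\le u\le|J|+t'$, so $k\le2j$ and $n\le4j\le m/2$.

Take $B$ from Lemma 4, and let $x=2z_{B^c}$. Since $\|z_{A^c}\|_1=t+t'$, inequalities (9) and (14) give
$$\|x\|_1\le4(t+t')\le j/\lambda.$$
By the choice of $J$, and because $B\cap I\subset J$,
$$|B\cap I|+\|x_I\|_h=|J|+2t'.$$
If $B$ were empty, $x$ would lie in the kernel and robustness would give $|J|+2t'\le4\lambda(t+t')$. This implies $u\le4\lambda t$, again contradicting (14). Therefore $B\in\mathcal B_{n,k}$.

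Apply Lemma 5 with $Q=\lceil j/\lambda\rceil$, and set $v=\mathbf 1_B+w\in[0,1]^K$. Then
$$\|v_I\|_1\ge|J|+2t'-20\lambda(t+t')\ge|J|+t'-20\lambda t\ge\frac{|J|+t'+k}2-\frac k{2L},$$
where the last step uses (14) and $u\le|J|+t'$. The quantity $(|J|+t'+k)/2$ is at least each of $n/2$, $j/4$ and $k-k/(2L)$. Consequently
$$\|v_I\|_1\ge b-2j/L,\qquad\text{where }b=\max(k,n/2,j/4)\le2j.\tag{15}$$

*Large overlaps are unlikely.* Now fix $j,k,n,B,w$ in the above ranges. The vector $v=\mathbf 1_B+w$ is then deterministic, and $\lambda\|v\|_1\le2j$. Put $\vartheta=\lambda K/s\in[1,K]$. We have $\vartheta^{v_i}\le1+\vartheta v_i$, and $\mathbb P(F\subset I)\le(s/K)^{|F|}$ for every fixed set $F$. Expanding the product gives
$$\mathbb E\,\vartheta^{\|v_I\|_1}\le\mathbb E\prod_{i\in I}(1+\vartheta v_i)\le\prod_{i=1}^K(1+\lambda v_i)\le e^{2j}.$$
Since $\vartheta^{2j/L}\le e^{2j}$, Markov's inequality bounds the probability of (15) by $e^{4j}\lambda^{-2j}(s/K)^b$.

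For given $j,k,n$, Lemmas 4 and 5 leave at most $\varepsilon\lambda^{-Cj}(\Gamma K/m)^b$ pairs $(B,w)$. For given $j$, there are at most $8j^2$ pairs $(k,n)$. Since $\Gamma s/m\le1$ and $b\ge j/4$, the total probability is at most
$$\varepsilon\sum_{j\ge1}\lambda^{-C_0j}(\Gamma s/m)^{j/4}$$
for an absolute constant $C_0$. If the exponent in (2) is at least $4C_0+4$, this is at most $\varepsilon\sum_{j\ge1}\lambda^j\le\varepsilon$. ∎

### 3.3 Explicit conditions for incoherent dictionaries

It remains to check the hypothesis of Theorem 1 for incoherent dictionaries. Let $\chi_1,\dots,\chi_K$ be independent Bernoulli variables of mean $\delta=m/K$, and let $W=\{i:\chi_i=1\}$. We use two published facts.

**(F1)** If $M(D)\le c/L$ and $\delta\|D\|^2\le c/L$, then the submatrix $D_W$ of columns indexed by $W$ satisfies $\|D_W\|\le2$ with probability at least $1-K^{-4}$. This is a special case of Tropp's theorem [17], in the form of [7, Theorem 14.1].

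**(F2)** Let $U\subset\mathbb R^K$ be bounded, let $\varphi$ be $1$-Lipschitz with $\varphi(0)=0$, and let $r_i$ be independent random signs, independent of the $\chi_i$. For $\beta>0$,
$$\mathbb E\exp\Big(\beta\sup_{u\in U}\Big|\sum_i(\chi_i-\delta)\varphi(u_i)\Big|\Big)\le\mathbb E\exp\Big(4\beta\sup_{u\in U}\Big|\sum_ir_i\chi_iu_i\Big|\Big).$$
This is symmetrization followed by the contraction principle [10, Theorem 4.12].

**Lemma 6.** *Let $0<\lambda\le1/100$. If $M(D)\le c\lambda/L$ and $1\le m\le c\lambda^2K/(\|D\|^2L)$, then all but a proportion at most $4K^{-4}$ of the sets of size $m$ are $(\lambda,8)$-robust.*

*Proof.* The matrix $H=\mathrm{Id}-D^*D$ has entries of modulus at most $M(D)$ and columns of Euclidean norm at most $\|D\|$. For $\tau>0$, put $\varphi_\tau(t)=(|t|-\tau)_+$ and
$$X_\tau=\sup_{\|x\|_1\le1}\Big|\sum_i(\chi_i-\delta)\varphi_\tau(\operatorname{Re}(Hx)_i)\Big|.$$
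Take $\beta=80L/\lambda$, so that $8\beta M(D)\le1$ if $c$ is small. We use (F2), the bound $|\zeta|\le2\max_{\gamma\in\Omega}\operatorname{Re}(\gamma\zeta)$ for $\zeta\in\mathbb F$, and $\cosh t\le1+t^2$ for $|t|\le1$. They give
$$\mathbb Ee^{\beta X_\tau}\le\mathbb E\exp\Big(4\beta\max_l\Big|\sum_ir_i\chi_iH_{il}\Big|\Big)\le4K\exp(64\delta\beta^2\|D\|^2)\le4K^2.$$
Thus $\mathbb P(X_\tau>\lambda/8)\le4K^{-8}$. Together with (F1), this shows that outside an event of probability $2K^{-4}$ we have $\|D_W\|\le2$ and $X_\tau\le\lambda/8$ for all $\tau\in\{l/K^2:1\le l\le K^2\}$.

Assume these bounds. Let $J\subset W$ have size $j\ge1$, let $\|x\|_1=1$, and put $y=Dx$. Since $\|y\|_2\le1$, there is a grid point $\tau$ with
$$\|y\|_2/\sqrt j\le\tau\le\|y\|_2/\sqrt j+K^{-2}.$$
From $Hx=x-D^*y$ and $(t-\tau)_+\le t^2/(4\tau)$ we get
$$\sum_{i=1}^K\varphi_\tau(\operatorname{Re}(Hx)_i)\le1+\frac{\|D^*y\|_2^2}{4\tau}\le1+\|D\|^2\sqrt j\,\|y\|_2.$$
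Therefore
$$\begin{aligned}
\|\operatorname{Re}x_J\|_1&\le\|(D^*y)_J\|_1+j\tau+\sum_{i\in W}\varphi_\tau(\operatorname{Re}(Hx)_i)\\
&\le(3+\delta\|D\|^2)\sqrt j\,\|y\|_2+\frac1K+\frac\lambda8+\delta\\
&\le4\sqrt j\,\|y\|_2+\frac\lambda2,
\end{aligned}$$
because $1/K\le\delta\le\delta\|D\|^2\le c\lambda^2$. In the complex case, apply this also to $\mathrm ix$ and add. Hence $W$ is $(\lambda,8)$-robust.

A binomial variable with integer mean has that mean as a median, so $\mathbb P(|W|\ge m)\ge1/2$. The proportion of non-robust sets is non-decreasing in their size. At size $m$ it is therefore at most $4K^{-4}$. ∎

*Proof of Theorem 2.* Apply Lemma 6 with the largest permitted $m$, and then Theorem 1 with $\kappa=8$. Take $\lambda=1/100$ for the first statement and $\lambda=1/(160L^2)$ for the second. For suitable constants in Theorem 2, the assumption $s\ge1$ ensures that such an $m$ exists and that (2) holds. The failure probability is at most $8K^{-4}\le K^{-3}$. ∎

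## 4 Conclusion and statistical consequences

We have shown that independence of the sparsity measure does not require uniform recovery. On the supports furnished by Theorem 3, the maximum a posteriori estimate from noise-free data is the same for all priors proportional to $\exp(-\psi(\|x\|_f))$, with $\psi$ strictly increasing and $f$ in the relevant class. Nothing is assumed about the signs or sizes of the nonzero coefficients.

Exact sparsity is not needed either. For such a support $I$ and any $x\in\mathbb F^K$, Lemmas 1 and 2 show that every $f$-sparsest representation $x'$ of $Dx$ satisfies
$$\|x'-x\|_f\le8L\,\|x_{I^c}\|_f.$$

The conclusion also reaches non-separable penalties. The sum of the $K-k$ smallest moduli of $x$ equals $\sup_{\tau>0}\big(\sum_i\min(|x_i|,\tau)-k\tau\big)$. A vector supported in $I$ thus minimizes each of these sums among all representations of its image. By weak majorization [12, Theorem 3.A.8], it minimizes every non-decreasing Schur-concave function of $|x|$. This includes the symmetric concave penalties of [15].

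Theorem 1 has a price. It asks for a quantitative margin in $\ell^1$ recovery, and it reduces the sparsity by the factor in (2). When $\ell^1$ succeeds on every support of size $m$, the theorem of [8] remains the sharper one at that size. We do not know whether the factor $\Gamma$ can be removed, or whether a constant $\lambda$ suffices for the non-concave admissible measures.
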